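# Optimal investment of a DC pension plan under a joint VaR-ES constraint with unhedgeable salary and protection levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a defined contribution (DC) pension plan under a joint Value-at-Risk (VaR) and expected shortfall (ES) constraint in a market with constant coefficients. The salary and the index to which benefits and protection levels are tied are geometric Brownian motions that need not be hedgeable. Suppose that the constraints are strictly feasible and that the market price of risk differs from the traded volatility of the index. We prove that an optimal strategy exists, and that its terminal wealth is unique and characterized by two multipliers and a shadow price. This extends the complete-market theorem of Dong, Tang and Hua. If the index is unhedgeable and the VaR multiplier is positive, the fund still ends exactly at the VaR level with positive probability. The atom at the ES level disappears for such an index, provided that the VaR multiplier is below an explicit bound and the utility is smooth and strongly concave near that level. For an unhedgeable salary index and strictly feasible constraints, we give a necessary and sufficient condition for existence.

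**Keywords:** DC pension plan; VaR-ES constraint; incomplete market; unhedgeable salary; concavification

**Mathematics Subject Classification:** 91B16, 91G10

## 1. Introduction

The members of a defined contribution (DC) pension plan bear its investment risk, and they usually judge the outcome against their final salary or the cost of living. Salary risk, however, cannot be fully hedged. Cairns et al. [1] therefore maximized the utility of a salary-related benefit with an untraded source of noise. Once downside protection is added, it is natural to index the protection levels in the same way.

Risk constraints are well understood in complete markets. Basak and Shapiro [2] solved the problem with either a Value-at-Risk (VaR) constraint or a bound on the present value of the expected shortfall (ES). Guan and Liang [3] treated a DC plan under a VaR constraint, and Chen et al. [4] combined VaR with portfolio insurance. Dong, Tang and Hua [5, Proposition 3.6] imposed VaR and ES together and found three forms of the optimal terminal wealth, with flat pieces at the protection levels. Random benchmarks were considered by Liang et al. [6], and several VaR thresholds by Chen et al. [7]. Each of these works rests on a single pricing kernel.

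Less is known in incomplete markets. Gundel and Weber [8] handled convex shortfall constraints, which exclude VaR. Escobar-Anel et al. [9] represented the solution for power utility and a constant VaR level in the Heston model, under matching conditions that include vega neutrality. In quantile hedging, Föllmer and Leukert [10] passed to randomized tests, and Leung et al. [11] studied when pure and randomized tests are equivalent. Davey and Zheng [12] computed solutions for an S-shaped utility with an untraded reference point, leaving open whether concavification is exact in that setting. We know of no existence theorem for utility maximization under a VaR constraint with an unhedgeable level.

The usual justification of concavification is that the optimal state price almost surely avoids the slope of the linear part of the concave envelope; see Reichlin [13] and Bichuch and Sturm [14]. We show that this property fails for unhedgeable levels, although concavification remains exact. For constant coefficients and strictly feasible constraints, our results are as follows.

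- If the market price of risk differs from the traded volatility of the index, there is a unique optimal terminal wealth, characterized by a multiplier rule (Theorem 3.6). Both the contributions and the levels may be unhedgeable. Neither constraint is assumed to bind, which also repairs an omission in [5].
- If, in addition, the index is unhedgeable, the shadow price almost surely avoids the open intervals that produce the flat pieces in [5]. A positive VaR multiplier nevertheless creates an atom at the VaR level. In the first of the three cases of [5], the atom at the ES level vanishes under a local curvature condition (Theorem 4.1).
- If the index is an unhedgeable salary whose traded volatility equals the market price of risk, an optimal strategy exists exactly when the salary-tracking strategy satisfies the VaR constraint (Theorem 4.2).

Our relaxation of the VaR constraint follows the randomization idea of [10], and the envelope is that of [5]. The main step is a comparison of strategies just before retirement, using a budget inequality conditional on the whole path of the untraded noise.

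Section 2 sets up the model. Section 3 proves the main theorem, and Section 4 describes the effects of unhedgeable risk. Section 5 concludes. Two technical lemmas are proved in the appendix.

## 2. The investment problem with unhedgeable risk

Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration of independent Brownian motions $W$ in $\mathbb R^d$ and $B$ in $\mathbb R$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. The market has a constant interest rate $r$ and $d$ risky assets driven by $W$, with a constant invertible volatility matrix and a constant market price of risk $\Lambda$. Put
$$H_t=\exp\big(-(r+|\Lambda|^2/2)t-\Lambda\cdot W_t\big).$$

The salary $Y$ and the index $G$ have constant coefficients and satisfy
$$\frac{dY_t}{Y_t}=\mu_Ydt+\sigma_Y\cdot dW_t+\beta_YdB_t,\qquad \frac{dG_t}{G_t}=\mu_Gdt+\sigma_G\cdot dW_t+\beta\,dB_t,$$
with $Y_0>0$ and $G_0=1$. Examples are $G\equiv1$, a price index, and $G=Y/Y_0$. The index is *unhedgeable* if $\beta\ne0$.

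For a contribution rate $c\ge0$ and a risk exposure $\pi$, the fund evolves as
$$dX_t=(rX_t+cY_t)dt+\pi_t\cdot(\Lambda dt+dW_t),\qquad X_0=x_0>0.$$

**Definition 2.1.** A strategy $\pi$ is admissible if it is progressively measurable, $\int_0^T|\pi_t|^2dt<\infty$ a.s., and $X\ge0$. We then also call $R=X/G$ admissible.

The utility $U$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. We assume that, for some $\gamma\in(0,1)$,
$$U(0)=0,\qquad U'(0+)=\infty,\qquad U(x)\le C(1+x^\gamma).$$
These conditions follow from those of [5]. Let $I=(U')^{-1}$ and $V(z)=\sup_{x\ge0}(U(x)-zx)$. Then $V(z)\le C(1+z^{-\gamma/(1-\gamma)})$. Here and below, $C$ denotes a constant that may change from line to line.

Given $0<L_1<L_2$, $\varepsilon_1>0$ and $\varepsilon_2\in(0,1)$, the manager solves
$$\begin{cases}\max\ \mathbb E[U(X_T/G_T)]\quad\text{over admissible }\pi,\\ \mathbb E[H_T(L_1G_T-X_T)^+]\le\varepsilon_1,\qquad \mathbb P(X_T<L_2G_T)\le\varepsilon_2.\end{cases}\tag{2.1}$$
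In [5] the contributions are hedgeable and their value is added to the initial capital, giving $\tilde x_0$. The problem solved there is thus the case $G\equiv1$, $c=0$, $x_0=\tilde x_0$.

Define
$$\theta=\Lambda-\sigma_G,\qquad N_t=e^{-\theta\cdot W_t-|\theta|^2t/2},\qquad K_t=H_tG_t,\qquad \Gamma_t=N_t/K_t.$$
Then $\Gamma_t=e^{at-\beta B_t}$ for a constant $a$. Put $\kappa=cY/G$, $\eta=\kappa/\Gamma$ and $W^\theta_t=W_t+\theta t$. By Itô's formula,
$$R=\Gamma S,\qquad S_t=x_0+\int_0^t\eta_vdv+\int_0^t\psi_v\cdot dW^\theta_v,\qquad \psi=\frac HN(\pi-X\sigma_G).$$
We call $\psi=0$ the *tracking strategy*. The ES in (2.1) equals $\mathbb E[K_T(L_1-R_T)^+]$.

For a stopping time $\rho\le T$, understood from the context, write
$$h=T-\rho,\quad \hat N=\frac{N_T}{N_\rho},\quad \hat\Gamma=\frac{\Gamma_T}{\Gamma_\rho},\quad F=\Gamma_T\int_\rho^T\eta_vdv,\quad \bar R=\hat\Gamma R_\rho+F.$$
Thus $\bar R$ is the terminal ratio obtained by switching to the tracking strategy at $\rho$. Let $\mathcal G_t=\mathcal F_t\vee\sigma(B_v:v\le T)$ and $d\mathbb Q=N_Td\mathbb P$.

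**Lemma 2.2.** *For every admissible $R$,*
$$\mathbb E[\hat NR_T\mid\mathcal G_\rho]\le\mathbb E[\hat N\bar R\mid\mathcal G_\rho].\tag{2.2}$$

*Proof.* Under $\mathbb Q$, $W^\theta$ is a $(\mathcal G_t)$-Brownian motion. The local martingale $\int\psi\cdot dW^\theta$ is bounded below by the integrable variable $-x_0-\int_0^T\eta\,dv$, so it is a supermartingale. Apply optional sampling, multiply by the $\mathcal G_0$-measurable variable $\Gamma_T$, and use Bayes' rule. □

Let $\mathcal C$ be the set of $\mathcal F_T$-measurable $\xi$ with $0\le\xi\le R_T$ for some admissible $R$. It is convex and, by Lemma A.1, closed under a.s. convergence. Taking $\rho=0$ in (2.2) gives
$$\mathbb E[K_T\xi]\le x_0+\mathbb E^{\mathbb Q}\int_0^T\eta_vdv<\infty,\qquad\xi\in\mathcal C.\tag{2.3}$$
Since $U(\xi)\le V(zK_T)+zK_T\xi$ for every $z>0$, the family $\{U(\xi):\xi\in\mathcal C\}$ is uniformly integrable.

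We will use the following estimates on $\mathcal F_\rho$-events where $R_\rho+K_\rho+\kappa_\rho$ is bounded by a constant. Let $\|\cdot\|_j$ be the $L^j$ norm conditional on $\mathcal F_\rho$. The strong Markov property and lognormal moments give, for each $j<\infty$,
$$\|\hat N^{\pm1}-1\|_j+\|\hat\Gamma^{\pm1}-1\|_j=O(\sqrt h),\qquad\|F\|_j=O(h).\tag{2.4}$$
For a fixed $\delta\in(0,1/2)$, let
$$\mathcal E=\{|\hat N-1|\le\delta,\ |\hat\Gamma-1|\le\delta,\ F\le\delta\}.$$
Then $\mathbb P_\rho(\mathcal E^c)=O(h^2)$, so
$$\mathbb E_\rho[|\chi|1_{\mathcal E^c}]=O(h)\quad\text{whenever }\|\chi\|_2\text{ is bounded}.\tag{2.5}$$
The implied constants are deterministic, but may depend on $\delta$ and on the assumed bounds.

## 3. Optimal trading under VaR-ES constraints in the incomplete market

**Assumption 3.1.** *Some admissible strategy satisfies both constraints in (2.1) strictly.*

The tracking strategy shows that this holds for all sufficiently large $x_0$.

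Fix $\lambda_1,\lambda_2\ge0$. For $s\ge0$, put
$$f_s(x)=U(x)-s(L_1-x)^+,\qquad\tilde U_s(x)=f_s(x)+\lambda_21_{\{x\ge L_2\}},$$
and let $u_s$ be the concave envelope of $\tilde U_s$. Define
$$k(s)=\inf_{0\le x<L_2}\frac{U(L_2)+\lambda_2-f_s(x)}{L_2-x},\qquad \bar k=\frac{U(L_2)+\lambda_2-U(L_1)}{L_2-L_1},\tag{3.1}$$
and $\ell_s(x)=U(L_2)+\lambda_2+k(s)(x-L_2)$. If $\lambda_2=0$, then $u_s=f_s$ and $k(s)=U'(L_2)$, and we set $\alpha(s)=L_2$. The next lemma adds uniform bounds to [5, Proposition A.1].

**Lemma 3.2.** *Let $\lambda_2>0$. The infimum in (3.1) is attained at a unique point $\alpha(s)>0$. We have $u_s=\ell_s$ on $[\alpha(s),L_2]$ and $u_s=\tilde U_s$ elsewhere. The functions $\alpha$ and $k$ are continuous, $k$ is concave and nondecreasing, and*
$$U'(L_2)<k(0)\le k(s)\le\bar k,\qquad \alpha(s)\le\bar\alpha:=\max\{\alpha(0),L_1\}<L_2.$$
*If $\bar k<U'(L_1)$, then $\alpha(s)=\alpha(0)>L_1$ for all $s$.*

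*Proof.* The quotient tends to infinity as $x\uparrow L_2$, so its minimum is attained. At a minimizer, $\ell_s$ touches $f_s$ from above. The minimizer is unique by strict concavity, and positive because $U'(0+)=\infty$. Hence $k(s)$ belongs to the superdifferential $\partial f_s(\alpha(s))$. This gives $k(s)>U'(L_2)$ and the form of $u_s$.

The function $k$ is an infimum of nondecreasing affine functions, and taking $x=L_1$ gives $k\le\bar k$. If $\alpha(s)>L_1$, then $\ell_s$ is tangent to $U$, so $\alpha(s)=\alpha(0)$. If $\alpha(s)\le L_1$, then $\bar k\ge k(s)\ge U'(L_1)$. Continuity follows from uniqueness of the minimizer on the compact interval $[0,\bar\alpha]$. □

For every $\lambda_2\ge0$, the function $u_s$ is strictly increasing and $-sL_1\le u_s\le U+\lambda_2$. Every nontrivial interval on which it is affine lies in $[\alpha(s),L_2]$.

Put $s_t=\lambda_1K_t$ and $u=u_{s_T}$, and consider
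$$\max_{\xi\in\mathcal C}\mathbb E[u(\xi)].\tag{3.2}$$
By strict monotonicity, any solution is the terminal value of an admissible process.

To choose the multipliers, we relax (2.1). Let $\mathcal D$ be the convex set of $\mathcal F_T$-measurable triples $(p,\xi_0,\xi_1)$ with
$$0\le p\le1,\qquad \xi_0\ge0,\qquad\xi_1\ge L_2p,\qquad\xi_0+\xi_1\in\mathcal C.$$
A triple represents a lottery paying $w_1=\xi_1/p$ with probability $p$ and $w_0=\xi_0/(1-p)$ otherwise. Omitting terms of zero weight, define
$$J_0=\mathbb E[pU(w_1)+(1-p)U(w_0)],\quad J_1=\mathbb E[K_T((1-p)L_1-\xi_0)^+],\quad J_2=\mathbb E[1-p].$$
Each $\xi\in\mathcal C$ gives a triple with $p=1_{\{\xi\ge L_2\}}$, $\xi_1=p\xi$ and $\xi_0=(1-p)\xi$. For this triple, $J_0,J_1,J_2$ are the three criteria in (2.1). Hence the value of (2.1) is at most
$$J^*=\sup\{J_0:\ J_1\le\varepsilon_1,\ J_2\le\varepsilon_2\}.$$
Every triple satisfies
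$$\Psi:=p(U(w_1)+\lambda_2)+(1-p)f_{s_T}(w_0)\le pu(w_1)+(1-p)u(w_0)\le u(\xi_0+\xi_1).\tag{3.3}$$

**Lemma 3.3.** *Under Assumption 3.1, some triple attains $J^*$, and there are $\lambda_1,\lambda_2\ge0$ with the following properties. For this triple, $\lambda_i(J_i-\varepsilon_i)=0$ for $i=1,2$, equality holds a.s. in (3.3), and $\xi_0+\xi_1$ solves (3.2). Moreover, the terminal ratio of any feasible strategy with expected utility $J^*$ solves (3.2).*

*Proof.* A sequence of nonnegative variables whose convex hull is bounded in probability has forward convex combinations that converge a.s. to a finite limit [15, Lemma A1.1]. By (2.3), this applies to the components of a maximizing sequence. The limit lies in $\mathcal D$ by Lemma A.1. The integrand of $J_0$ is continuous and concave in the triple, and lies between $0$ and $U(\xi_0+\xi_1)$. Those of $J_1$ and $J_2$ are continuous, convex and dominated. Thus the limit attains $J^*$.

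For a concave maximization problem with finite value and finitely many strictly feasible convex constraints, there are nonnegative multipliers such that each solution maximizes the Lagrangian and satisfies complementary slackness [16, Section 8.3, Theorem 1]. Here the Lagrangian is
$$\mathbb E\Psi+\lambda_1\varepsilon_1-\lambda_2(1-\varepsilon_2).$$

Every $\xi\in\mathcal C$ is the sum $\xi_0+\xi_1$ for a triple giving equality in (3.3). On $\{\alpha(s_T)<\xi<L_2\}$, use the lottery on the two endpoints with mean $\xi$. Elsewhere, use $p=1_{\{\xi\ge L_2\}}$. This proves the assertions about the optimal triple, and gives
$$J^*=\max_{\xi\in\mathcal C}\mathbb E[u(\xi)]+\lambda_1\varepsilon_1-\lambda_2(1-\varepsilon_2).$$
The last assertion follows because every feasible $R$ satisfies $\mathbb E[u(R_T)]\ge\mathbb E[U(R_T)]-\lambda_1\varepsilon_1+\lambda_2(1-\varepsilon_2)$. □

The next lemma is a version of the familiar first-order condition for nonsmooth utilities; compare [17].

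**Lemma 3.4.** *If $R_T$ solves (3.2), then $R_T>0$ a.s., and there is a random variable $Z\in\partial u(R_T)$ such that*
$$\mathbb E[Z\xi]\le\mathbb E[ZR_T]<\infty\qquad\text{for all }\xi\in\mathcal C.\tag{3.4}$$

*Proof.* Let $Z_\pm$ be the right and left derivatives of $u$ at $R_T$. For $\xi\in\mathcal C$, the difference quotients of $u$ in the direction $\xi-R_T$ have nonpositive means and dominate the integrable variable $u(\xi)-u(R_T)$. By monotone convergence their limit is integrable, and
$$\mathbb E[Z_+(\xi-R_T)^+-Z_-(\xi-R_T)^-]\le0.\tag{3.5}$$
Taking $\xi=x_0\Gamma_T$ and using $u'(0+)=\infty$ gives $R_T>0$.

Since $Z_-R_T\le u(R_T)-u(0)$, both $Z_-R_T$ and $Z_+\xi$ are integrable. The difference $Z_--Z_+$ is at most $\bar k+\lambda_1K_T$. It vanishes unless $R_T\in\{L_1,L_2\}$, where $Z_+\ge U'(L_2)$. Hence $Z_-\xi$ is integrable too, by (2.3).

For $v\in L^\infty$ with $0\le v\le1$, consider
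$$\mathbb E\big[(Z_++v(Z_--Z_+))(\xi-R_T)\big].$$
This function is finite, affine in each of $v$ and $\xi$, and weak* continuous in $v$. The variable $v$ ranges over a weak* compact convex set. Under these conditions the minimax theorem [18] gives $\min_v\sup_\xi=\sup_\xi\min_v$. The right side is nonpositive by (3.5), so a minimizing $v$ gives $Z$. □

We call $Z$ a *shadow price*. Strategies can be switched on any $\mathcal F_\rho$-event. Therefore both (3.4) and optimality in (3.2) hold conditionally on $\mathcal F_\rho$, among strategies that agree with $R$ up to $\rho$.

**Proposition 3.5.** *Let $\theta\ne0$. If $R_T$ solves (3.2), then*
$$\mathbb P(\alpha(s_T)<R_T<L_2)=0.$$
*Moreover, (3.2) has at most one solution.*

*Proof.* For the first assertion we may assume $\lambda_2>0$. If it fails, there is $b>0$ with $\mathbb P(A_T)>0$, where
$$A_t=\{\alpha(s_t)+2b<R_t<L_2-2b,\ K_t+\kappa_t<1/b\}.$$
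Path continuity gives $A_T\subset\liminf_{t\uparrow T}A_t$. We work on $A_t$ with $\rho=t<T$.

*Step 1: comparing the slope with a price.* The variable $M=k(s_t/\hat\Gamma)$ is $\mathcal G_t$-measurable. Put $D=k(s_T)-M\hat N$. Since $s_T=\hat Ns_t/\hat\Gamma$ and $k$ is concave and nondecreasing, $D$ has the sign of $1-\hat N$, and
$$k(0)|1-\hat N|\le|D|\le\bar k|1-\hat N|.\tag{3.6}$$

*Step 2: a bounded bet.* Let $q=\mathbb Q(\hat N<1)$, which tends to $1/2$ as $h\to0$. Put $\zeta=b(1_{\{\hat N<1\}}-q)$. This function of $W_T-W_t$ has $\mathbb Q$-mean zero. It is therefore replicated on $[t,T]$ by an integral against $W^\theta$ whose absolute value never exceeds $b$. Divide the integrand by $\Gamma_t$ and use it after time $t$. Since $R_t>b$, this continuation is admissible. Its terminal ratio is $R'=\bar R+\hat\Gamma\zeta$.

Optimality gives $\mathbb E_t[u(R_T)-u(R')]\ge0$. Lemma 2.2 and $\mathbb E[\hat N\zeta\mid\mathcal G_t]=0$ give $\mathbb E_t[M\hat N(R_T-R')]\le0$. Put $g=\ell_{s_T}-u\ge0$ and subtract these inequalities:
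$$\mathbb E_t[D\hat\Gamma\zeta]\le\mathbb E_t\Phi+\mathbb E_t[D(R_t-\bar R)]+\mathbb E_t[g(R')],\tag{3.7}$$
where $\Phi=D(R_T-R_t)-g(R_T)$.

The variables $D$ and $\zeta$ have the same sign, and $\hat\Gamma$ is independent of $\hat N$. As $\theta\ne0$, the left side of (3.7) is at least
$$b\,k(0)\min\{q,1-q\}\,\mathbb E\hat\Gamma\;\mathbb E|1-\hat N|\ge c_0\sqrt h$$
for some $c_0>0$.

*Step 3: the right side.* The second term is $O(h)$ by (2.4) and (3.6). For small $\delta$, uniform continuity of $\alpha$ on bounded sets gives $\alpha(s_T)<R'<L_2$ on $\mathcal E$, so $g(R')=0$ there. Since $g(R')\le C(1+R'+s_T)$, the third term is $O(h)$ by (2.5).

Finally,
$$\begin{aligned}\Phi&=u(R_T)-M\hat NR_T-\ell_{s_T}(0)-DR_t\\&\le U(R_T)-k(0)\hat NR_T+\bar kL_2(1+|1-\hat N|).\end{aligned}$$
The first two terms on the last line sum to at most $V(k(0)\hat N)$. Thus $\mathcal E^c$ contributes at most $O(h)$ to $\mathbb E_t\Phi$. Since $U$ is sublinear, there is a constant $n\ge L_2$ such that $\Phi\le0$ on $\mathcal E\cap\{R_T>n\}$. On $\{R_T\le n\}$ we have $\Phi\le|D|\,(|R_T-R_t|\wedge n)$. Hence (3.7) yields
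$$c_0\sqrt h\le C\sqrt h\,\big\||R_T-R_t|\wedge n\big\|_2+O(h)\quad\text{on }A_t.$$
For small $h$ it follows that $\mathbb E[(|R_T-R_t|\wedge n)^2]\ge c_1\mathbb P(A_t)$ with $c_1>0$. The left side tends to zero by bounded convergence, whereas $\liminf\mathbb P(A_t)\ge\mathbb P(A_T)>0$. This is a contradiction.

If there are two solutions, their midpoint is a solution, and $u$ is a.s. affine between them. Wherever they differ, the midpoint therefore lies in $(\alpha(s_T),L_2)$. Thus they agree a.s. □

**Theorem 3.6.** *Suppose that $\Lambda\ne\sigma_G$ and Assumption 3.1 holds. Then (2.1) has an optimal strategy, and the optimal terminal wealth is a.s. unique.*

*A feasible strategy is optimal if and only if there are $\lambda_1,\lambda_2\ge0$ and a random variable $Z>0$ such that (3.4) holds,*
$$\lambda_1\big(\mathbb E[K_T(L_1-R_T)^+]-\varepsilon_1\big)=0,\qquad\lambda_2\big(\mathbb P(R_T<L_2)-\varepsilon_2\big)=0,\tag{3.8}$$
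*and, with $s=\lambda_1H_TG_T$,*
$$\frac{X_T}{G_T}=\begin{cases}I(Z),&Z<U'(L_2),\\ L_2,&U'(L_2)\le Z<k(s),\\ L_2\text{ or }\alpha(s),&Z=k(s),\\ I(Z),&k(s)<Z<U'(L_1),\\ L_1,&Z>k(s)\text{ and }U'(L_1)\le Z\le U'(L_1)+s,\\ I(Z-s),&Z>\max\{k(s),U'(L_1)+s\}.\end{cases}\tag{3.9}$$

*Proof.* Take the triple and the multipliers from Lemma 3.3, and write $\xi_0+\xi_1=R_T$. On $\{0<p<1\}$, equality in (3.3) and Proposition 3.5 force $w_0=w_1=R_T$. Strict monotonicity of $u$ gives $w_1=R_T$ on $\{p=1\}$ and $w_0=R_T$ on $\{p=0\}$. Since $w_1\ge L_2$ wherever $p>0$, we obtain
$$J_0=\mathbb E[U(R_T)],\qquad J_1=\mathbb E[K_T(L_1-R_T)^+],\qquad p\le1_{\{R_T\ge L_2\}}.$$
Hence $R$ is feasible and attains $J^*$, so it is optimal. Any other optimal terminal ratio solves (3.2) by Lemma 3.3, and equals $R_T$ by Proposition 3.5.

The identity $\Psi=u(R_T)=\tilde U_{s_T}(R_T)$ gives $\lambda_2p=\lambda_21_{\{R_T\ge L_2\}}$. Together with Lemma 3.3, this proves (3.8). By Lemma 3.2, formula (3.9) says exactly that $Z\in\partial u(R_T)$ and $R_T\notin(\alpha(s_T),L_2)$. It therefore follows from Lemma 3.4 and Proposition 3.5.

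Conversely, (3.9) implies that $R_T$ maximizes $\tilde U_{s_T}(x)-Zx$ pointwise. By (3.4), it maximizes $\mathbb E[\tilde U_{s_T}(\xi)]$ over $\mathcal C$. Condition (3.8) then gives optimality in (2.1). □

**Remark 3.7 (the complete market).** Let $G\equiv1$, $c=0$ and $\Lambda\ne0$, and take the multipliers of Theorem 3.6. For $y>0$, the equation $yx=k(\lambda_1x)$ has exactly one positive root, because $k(\lambda_1x)/x$ decreases strictly from infinity to zero. So (3.9) with $Z=yH_T$ defines a payoff a.s. uniquely. Its price is continuous in $y$ and runs from infinity to zero. For some $y$ it costs $x_0$, and it is then replicable and solves (3.2). We may therefore take $Z=yH_T$.

If $\lambda_2>0$, (3.8) identifies the root as the number $H^*$ with $\mathbb P(H_T\ge H^*)=\varepsilon_2$. If also $\lambda_1>0$, then (3.8) forces $y>\lambda_1$, and (3.9) gives the three cases of [5, Proposition 3.6].

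**Remark 3.8.** Zero multipliers must be allowed even when the unconstrained optimum violates both constraints, as assumed in [5]. In that model, take $\tilde x_0>L_2e^{-rT}$ and $\varepsilon_1$ below the unconstrained shortfall. For small $\varepsilon_2$, all hypotheses of [5, Proposition 3.6] hold, and $L_1\mathbb E[H_T1_{\{H_T\ge H^*\}}]<\varepsilon_1$. Each payoff listed there is at least $L_2$ on $\{H_T<H^*\}$, so the ES equality in [5, (3.11)] has no solution. Theorem 3.6 covers this case with $\lambda_1=0$.

## 4. Effects of unhedgeable risk on the optimal terminal wealth

In the complete market, each atom of the optimal wealth comes from a whole interval of state prices, and $\{Z=k(s_T)\}$ is a null event. An unhedgeable index changes both features, however small $|\beta|$ is.

**Theorem 4.1.** *In the setting of Theorem 3.6, let $\beta\ne0$. Let $X$ be optimal, and let $(\lambda_1,\lambda_2,Z)$ be any associated triple.*

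*(i) Almost surely, $Z$ belongs to neither of the intervals*
$$\big(U'(L_2),\,k(s_T)\big),\qquad\big(\max\{k(s_T),U'(L_1)\},\,U'(L_1)+s_T\big).$$

*(ii) If $\lambda_2>0$, then $\mathbb P\big(X_T=L_2G_T,\ Z=k(s_T)\big)>0$.*

*(iii) If $\bar k<U'(L_1)$, and $U$ is $C^2$ near $L_1$ with $U''(L_1)<0$, then $\mathbb P(X_T=L_1G_T)=0$.*

The hypothesis of (ii) holds whenever deleting the VaR constraint raises the value. The condition $\bar k<U'(L_1)$ reads
$$\lambda_2<U'(L_1)(L_2-L_1)-U(L_2)+U(L_1).$$
With both multipliers positive, this is Case I of [5], where the complete-market solution has atoms at both levels.

*Proof.* Let $M$ be $\mathcal G_\rho$-measurable, bounded, and bounded away from zero. Lemma 2.2 and the conditional form of (3.4) give
$$\mathbb E_\rho\Theta\ge0,\qquad\Theta:=(Z-M\hat N)(R_T-\bar R).$$
By concavity, $Z(R_T-\bar R)\le u(R_T)-u(\bar R)$. Hence
$$\Theta\le V(M\hat N)+\lambda_2+s_TL_1+M\hat N\bar R.$$
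On events where $R_\rho+K_\rho+\kappa_\rho$ is bounded, (2.5) therefore yields
$$\mathbb E_\rho[\Theta1_{\mathcal E}]\ge-Ch.\tag{4.1}$$
Each part uses a different choice of $M$.

**(i)** We have $\partial u_s(L_2)=[U'(L_2),k(s)]$ and
$$\partial u_s(L_1)=\big[\max\{k(s),U'(L_1)\},\ \max\{k(s),U'(L_1)+s\}\big].$$
The endpoints are continuous in $s$. If (i) fails, there are $L\in\{L_1,L_2\}$ and constants $z,b>0$ such that $A=A_T\cap\{R_T=L,\ |Z-z|<b\}$ has positive probability, where
$$A_t=\big\{[z-4b,z+4b]\subset\operatorname{int}\partial u_{s_t}(L),\ |R_t-L|<L/4,\ K_t+\kappa_t<1/b\big\}.$$
Work on $A_t$ with $\rho=t$. Put $\Delta=L-\hat\Gamma R_t$ and $M=z+2b\operatorname{sgn}\Delta$.

For small $\delta$, on $\mathcal E$ we have $M\hat N\in[z-3b,z+3b]\subset\partial u(L)$ and $\bar R>L/2$. Monotonicity of $\partial u$ gives $(Z-M\hat N)(R_T-L)\le0$, so
$$\Theta\le(Z-M\hat N)(\Delta-F)\quad\text{on }\mathcal E.$$
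Choose a constant $\bar z\ge z+3b$ that bounds the left derivative of $u$ at $L/2$ on $\mathcal E$. If $Z>\bar z$ there, then $R_T<L/2<\bar R$ and $\Theta\le0$. On $A$ we have $(Z-M)\Delta\le-b|\Delta|$. Together these facts give, on $\mathcal E$,
$$\Theta\le-b|\Delta|+(b+\bar z)|\Delta|1_{A^c}+\bar z|\hat N-1||\Delta|+\bar zF.$$
By (4.1),
$$b\|\Delta\|_1\le C\|\Delta\|_2\big(\mathbb P_t(A^c)^{1/2}+\sqrt h\big)+Ch.$$

Put $e_t=|L-R_t|+\sqrt h$. Then $\|\Delta\|_2\le Ce_t$. Since $\beta\ne0$, each of the events $\{\pm R_t(1-\hat\Gamma)\ge\sqrt h\}$ has conditional probability bounded away from zero for small $h$. Hence $\|\Delta\|_1\ge c_0e_t$ with $c_0>0$. It follows that $\mathbb P_t(A^c)$ is bounded away from zero on $A_t$ for small $h$. But $A\subset\liminf A_t$, and $\mathbb P_t(A^c)\to0$ a.s. on $A$ by martingale convergence. This is a contradiction.

**(ii)** Suppose that the probability is zero. By (i) and (3.9), almost surely
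$$\big(R_T\ge L_2\text{ and }Z\le U'(L_2)\big)\quad\text{or}\quad\big(R_T\le\bar\alpha\text{ and }Z\ge k(0)\big).$$
Fix $m\in(\bar\alpha,L_2)$ and a constant $M\in(U'(L_2),k(0))$. For small $\delta$ there is $c_0>0$ such that $\Theta\le-c_0$ on $\mathcal E\cap\{R_\rho=m\}$. By (4.1), for each $n'$ there is thus $h_0>0$ such that every stopping time $\rho$ satisfies
$$\mathbb P(T-h_0\le\rho<T,\ R_\rho=m,\ K_\rho+\kappa_\rho\le n')=0.\tag{4.2}$$

We construct a stopping time violating (4.2). Since $\mathbb P(R_T\ge L_2)\ge1-\varepsilon_2>0$, there is $n>m$ such that
$$A_t=\{m<R_t<n,\ K_t+\kappa_t<n\}$$
has positive probability for all $t$ near $T$. As $\beta\ne0$, the event
$$\Xi=\Big\{\frac m{8n}\le\frac{\Gamma_v}{\Gamma_t}\le2\text{ for }t\le v\le T,\quad\frac{\Gamma_T}{\Gamma_t}\le\frac m{4n}\Big\}$$
has positive probability. It belongs to $\mathcal G_t$ and is independent of $\mathcal F_t$. On $\Xi$, the increments of $B$ after $t$ are bounded by a constant independent of $t$.

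On $A_t\cap\Xi$, Lemma 2.2 at time $t$ gives
$$\mathbb E^{\mathbb Q}[R_T\mid\mathcal G_t]\le m/4+C(T-t)\le m/2$$
for $t$ near $T$. Thus $\mathbb Q(R_T<m\mid\mathcal G_t)\ge1/2$ there. For $t$ near $T$ we also have $\mathbb Q(\sup_{v\in[t,T]}|W_v-W_t|>1\mid\mathcal G_t)<1/2$. Consequently,
$$A_t\cap\Xi\cap\{R_T<m\}\cap\Big\{\sup_{v\in[t,T]}|W_v-W_t|\le1\Big\}$$
has positive probability. On this event, $\rho=\inf\{v\ge t:R_v\le m\}\wedge T$ satisfies $\rho<T$, $R_\rho=m$ and $K_\rho+\kappa_\rho\le n'$, with $n'$ independent of $t$. Taking $T-t\le h_0$ contradicts (4.2).

**(iii)** By Lemma 3.2, or trivially if $\lambda_2=0$, there is $b\in(0,\min\{1/2,L_1/4\})$ such that $u_s=f_s$ on $[0,L_1+3b]$ for all $s$. We may also assume that $U''$ is bounded above by a negative constant on $[L_1-3b,L_1+3b]$. Put
$$A_t=\{|R_t-L_1|<b,\ K_t+\kappa_t<n\},$$
and suppose that $A=A_T\cap\{R_T=L_1\}$ has positive probability for some $n$.

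Work on $A_t$ with $\rho=t$. Set
$$w=\hat\Gamma R_t,\qquad\Delta=R_T-w,\qquad\chi=\min\{\Delta^2,|\Delta|\}.$$
Take $M=U'(w)+(s_t/\hat\Gamma)1_{\{w<L_1\}}$ if $|w-L_1|\le2b$, and $M=1$ otherwise. For small $\delta$, the first alternative holds on $\mathcal E$. There $Z^0=U'(w)+s_T1_{\{w<L_1\}}$ belongs to $\partial u(w)$, and
$$Z^0-M\hat N=U'(w)(1-\hat N),\qquad(Z-Z^0)\Delta\le-c_0\chi.$$
The inequality follows from the bound on $U''$ and monotonicity of $\partial u$, with $c_0>0$ independent of $\delta$. Hence, on $\mathcal E$,
$$\Theta\le-c_0\chi+C|1-\hat N||\Delta|+CF\le-\tfrac12c_0\chi+C(|1-\hat N|^2+F).$$
The last step uses Young's inequality when $|\Delta|\le1$ and the smallness of $\delta$ otherwise. Now (4.1) gives
$$\mathbb E_t[\chi1_{\mathcal E}]=O(h).\tag{4.3}$$

Restrict further to $\{\mathbb P_t(A)\ge1/2\}$, with $h$ small. On $A\cap\mathcal E$ we have $\chi=(L_1-\hat\Gamma R_t)^2$. Thus (4.3) and (2.4) imply $|L_1-R_t|=O(\sqrt h)$. Since $\beta\ne0$, the $\mathcal G_t$-event $\Xi=\{w\le L_1-\sqrt h\}$ satisfies $\mathbb P_t(\Xi)\ge c_1>0$.

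Lemma 2.2 gives $\mathbb E_t[1_\Xi\hat N\Delta]\le\mathbb E_t[\hat NF]=O(h)$. On the other hand, $\Delta\ge\sqrt h$ on $\Xi\cap A$, while $\Delta\ge-w$ and $|\Delta|\le\sqrt\chi+\chi$ everywhere. Split the expectation over $\mathcal E\cap A$, $\mathcal E\cap A^c$ and $\mathcal E^c$, and use (4.3) and (2.5):
$$\tfrac12\sqrt h\,\big(c_1-\mathbb P_t(A^c)\big)\le C\sqrt h\,\mathbb P_t(A^c)^{1/2}+Ch.$$
Dividing by $\sqrt h$ and letting $t\uparrow T$ gives a contradiction a.s. on $A$. □

The next theorem shows that the hypothesis $\Lambda\ne\sigma_G$ cannot be dropped.

**Theorem 4.2.** *Let $G=Y/Y_0$ with $\beta\ne0$, and let Assumption 3.1 hold. Then (2.1) has an optimal strategy if and only if $\Lambda\ne\sigma_Y$ or the tracking strategy satisfies the VaR constraint.*

*Proof.* By Theorem 3.6, only $\theta=0$ remains. Then $N\equiv1$, $K=1/\Gamma$ and $\eta=cY_0/\Gamma$. Take $\rho=0$, so that $\bar R$ is the terminal ratio of the tracking strategy. Both $K_T$ and $\bar R$ are $\mathcal G_0$-measurable, and Lemma 2.2 gives $\mathbb E[R_T\mid\mathcal G_0]\le\bar R$ for every admissible $R$. By conditional Jensen, tracking maximizes expected utility and minimizes the ES. It is therefore optimal if it satisfies the VaR constraint.

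Conversely, let $R$ be optimal. Mix an optimal triple with a strictly feasible one and apply Lemma A.2. This shows that the value of (2.1) is $J^*$. By Lemma 3.3, $R_T$ solves (3.2). Equality must therefore hold a.s. in the Jensen inequality
$$\mathbb E[u(R_T)\mid\mathcal G_0]\le u(\bar R).$$
On the $\mathcal G_0$-event $\Xi=\{\bar R>L_2\}$, the tangent to $u$ at $\bar R$ has positive slope and touches $u$ only there. Hence $R_T=\bar R$ on $\Xi$.

Let $\Pi=\int\psi\cdot dW$. The $(\mathcal G_t)$-supermartingale $1_\Xi\Pi$ starts and ends at zero, so it vanishes. For $t<T$ we have $\mathbb P_t(\Xi)>0$ a.s., because $\bar R\ge x_0\Gamma_T$ and $\beta\ne0$. Since $\Pi_t$ is $\mathcal F_t$-measurable, it follows that $\Pi_t=0$ a.s. By continuity, $R_T=\bar R$ a.s., so tracking satisfies the VaR constraint. □

Nonexistence does occur. In this setting with $\theta=0$, the triple $p=\min\{1,\bar R/L_2\}$, $\xi_0=0$, $\xi_1=\bar R$ has $J_2<\mathbb P(\bar R<L_2)$. Choose $\varepsilon_2$ strictly between these numbers and $\varepsilon_1>L_1\mathbb EK_T$. Lemma A.2 then gives Assumption 3.1, while tracking violates the VaR constraint.

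## 5. Conclusions

We extended the joint VaR-ES theorem of [5] to unhedgeable contributions and protection levels. Under strict feasibility and $\Lambda\ne\sigma_G$, the optimal terminal wealth exists, is unique, and keeps its piecewise form in terms of a shadow price. For an unhedgeable index, a positive VaR multiplier still produces an atom at the VaR level, whereas the ES atom disappears under the conditions of Theorem 4.1(iii).

The results assume constant coefficients and no position limits. In the incomplete market the shadow price is characterized by (3.4), (3.8) and (3.9), but we do not obtain it, or the strategy, in closed form.

## A. Appendix

The first lemma uses the standard optional decomposition argument of [19, 20].

**Lemma A.1.** *The set $\mathcal C$ is closed under a.s. convergence.*

*Proof.* Let $\xi^n\le\Gamma_TS^n_T$ with $\Gamma S^n$ admissible, and let $\xi^n\to\xi$ a.s. Put $P_t=\int_0^t\eta_vdv$. The variables $S^n_t$ are bounded in $L^1(\mathbb Q)$. By [15, Lemma A1.1] and diagonalization, we may pass to forward convex combinations such that $S^n_t\to S^\infty_t$ a.s. for rational $t$ and for $t=T$. Then $\xi\le\Gamma_TS^\infty_T$.

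For bounded progressively measurable $\nu$, let $\mathbb Q^\nu$ be the Girsanov measure under which $(W^\theta,B-\int\nu\,dt)$ is a Brownian motion. The variable $P_T$ is $\mathbb Q^\nu$-integrable by the Cauchy–Schwarz inequality. Hence each $S^n-P$ is a $\mathbb Q^\nu$-supermartingale. By Fatou's lemma, so is $S^\infty-P$ on the chosen times.

Taking right limits gives a càdlàg process $\Sigma$ that is a supermartingale under every $\mathbb Q^\nu$, with
$$\Sigma_0\le x_0,\qquad\Sigma\ge-P,\qquad\Sigma_T=S^\infty_T-P_T.$$
The Doob–Meyer decomposition and martingale representation under $\mathbb Q$ give
$$\Sigma=\Sigma_0+\int\psi\cdot dW^\theta+\int\varphi\,dB-D,$$
where $D$ is predictable and nondecreasing with $D_0=0$. Taking $\nu=j\operatorname{sgn}\varphi$ shows that $j\int_0^T|\varphi|dt\le D_T$ for every $j\in\mathbb N$. Thus $\varphi=0$. The process $S=x_0+P+\int\psi\cdot dW^\theta$ satisfies $S\ge\Sigma+P\ge0$ and $\Gamma_TS_T\ge\xi$. □

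**Lemma A.2.** *Let $\theta=0$, and let a triple in $\mathcal D$ satisfy $J_i<\varepsilon_i$ for $i=1,2$. For every $\epsilon>0$, some strictly feasible strategy has expected utility at least $J_0-\epsilon$.*

*Proof.* Increasing $\xi_0$, we may assume $\xi_0+\xi_1=R_T$ for an admissible $R$. Multiplying $p$ by a constant slightly below one changes the three criteria arbitrarily little. So we may also assume $p<1$, and $\xi_1>L_2p$ on $\{p>0\}$.

Put $p_t=\mathbb E_tp$ and $v_t=\mathbb E_t[\xi_1/R_T]$, with $0/0=0$. Let $\Xi$ be the event that the first component of $(W_T-W_t)/\sqrt{T-t}$ lies below the standard normal quantile of order $p_t$. Then $\mathbb P(\Xi\mid\mathcal G_t)=p_t$. Omitting a term of zero probability, define
$$w=R_t\Big(\frac{v_t}{p_t}1_\Xi+\frac{1-v_t}{1-p_t}1_{\Xi^c}\Big).$$
Given $\mathcal F_t$, this is a nonnegative digital payoff on $W_T-W_t$ with mean at most $R_t$. Replicating $w/\Gamma_t$ after time $t$ shows that $\hat\Gamma w\in\mathcal C$.

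As $t\uparrow T$,
$$\big(p_t,\ \hat\Gamma R_t(1-v_t),\ \hat\Gamma R_tv_t\big)\longrightarrow(p,\xi_0,\xi_1)\quad\text{a.s.}$$
Condition on $\mathcal G_t$, noting that $K_T$ is $\mathcal G_0$-measurable. Fatou's lemma gives
$$\liminf_{t\uparrow T}\mathbb E[U(\hat\Gamma w)]\ge J_0,\qquad\liminf_{t\uparrow T}\mathbb P(\hat\Gamma w\ge L_2)\ge\mathbb Ep.$$
Dominated convergence gives $\mathbb E[K_T(L_1-\hat\Gamma w)^+]\to J_1$. For $t$ near $T$, any admissible terminal ratio dominating $\hat\Gamma w$ has the required properties. □
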